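# A short proof of a corrected convergence theorem for asynchronous functional linear regression in reproducing kernel Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

In longitudinal imaging studies, curves and clinical outcomes are often recorded at different visits. Li et al. (2023) proposed a kernel-weighted penalized estimator for such data and stated the convergence rate $(nbh)^{-1/2}+h^k+b^2h^{-1/2}$, where $b$ is the bandwidth and $h^{2k}$ is the penalty parameter. Two counterexamples show that this statement is false under its published assumptions. We prove the same rate after adding two conditions, which make a fourth-moment bound and a smoothness bound uniform over time lags and eigenfunctions. Neither condition can be dropped. The proof applies one elementary variance inequality twice. It needs only four moments of the covariate, and it allows any tuning with $b,h\to0$ and $nbh^2\to\infty$. When the visit intensity is positive on the diagonal, we also give, without the added conditions, a necessary and sufficient criterion for the rate.

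**KEYWORDS**

asynchronous longitudinal data, Bahadur representation, convergence rate, functional regression, reproducing kernel Hilbert space

## 1 | INTRODUCTION

In studies such as the Alzheimer's Disease Neuroimaging Initiative, a subject's scans and cognitive tests need not fall on the same dates. A regression of the test score on an imaging curve must then pair measurements taken at different times.

For this situation, Li et al. (2023) considered the model

$$Y(t)=\int_0^1X(t,u)\beta_0(u)\,du+\epsilon(t),\qquad t\in[0,\tau].\tag{1}$$

They estimated $\beta_0$ in a reproducing kernel Hilbert space (RKHS), weighting each pair of visits by a kernel in its time lag. Their main result, Theorem 2, asserts that

$$\|\hat\beta_{n,\lambda}-\beta_0\|=O_p(\zeta_n),\qquad \zeta_n=(nbh)^{-1/2}+h^k+b^2h^{-1/2},\tag{2}$$

in notation recalled below. It is stated under eight assumptions and the tuning conditions

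$$h\to0,\quad b\to0,\quad b^4/h\to0,\quad r_n:=\frac{(\log n)(\log\log n)^{1/2}}{(nb)^{1/2}\,h^{a+1+(2k-2a-1)/(4m)}}\to0.\tag{3}$$

Our goal is a short proof of (2). The assertion cannot be proved exactly as published, because it is false, so we also supply a repair.

Kernel weighting for asynchronous scalar covariates is due to Cao et al. (2015). For functional covariates without mismatched times, Yuan and Cai (2010) derived RKHS rates under a fourth-moment condition, which Mostafaiy (2026) also uses for multiple predictors. Shang and Cheng (2015) developed a Bahadur theory from exponential moments and a uniform concentration inequality over Sobolev balls. The last condition in (3) is the analogue of the one in their Proposition 3.5. The published proof of (2) is in a supplement that we have not seen, and we know of no other proof.

Our strategy comes from the ridge regression literature. Solving the normal equation and controlling the empirical covariance operator is the method of Smale and Zhou (2007) and Caponnetto and De Vito (2007). The fourth-moment calculation in eigencoordinates follows Yuan and Cai (2010). A lower bound on the covariance is known to suffice, and it permits truncation (Oliveira, 2016). Mourtada and Rosasco (2022) gave another elementary analysis, but it requires bounded covariates and a correctly specified regression. The regression of $Y(t)$ on $X(s,\cdot)$ is generally misspecified when $t\ne s$.

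This paper has three results. First, we prove (2) from part of the published assumptions and two uniformity conditions (Assumption 5). The step specific to asynchronous data is to discard, in the lower bound for the design, the visit pairs whose intensity is much larger than its diagonal value. No empirical process bound, fixed-point argument, or joint intensity of two visit pairs is used. Second, when the intensity is dominated by its diagonal, we characterize exactly when (2) holds, without Assumption 5. Third, we show that each of the two added conditions excludes a counterexample to the published statement.

Section 2 defines the estimator, Section 3 states the positive results, and Section 4 gives the counterexamples. Section 5 discusses the scope of the results. The Supporting Information at the end contains all proofs, and Section S1 alone proves the main theorem.

## 2 | RKHS-BASED ESTIMATION

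### 2.1 | RKHS

Subject $i$ has responses at times $T_{ij}$ and curves at times $S_{il}$. The counting measure $N_i$ puts unit mass at each pair $(T_{ij},S_{il})$, and its intensity is $\rho(t,s)$. The triples $(X_i,\epsilon_i,N_i)$, $i=1,\dots,n$, are independent copies of $(X,\epsilon,N)$.

The coefficient $\beta_0$ belongs to the Sobolev space $H^m[0,1]$. Define

$$C(u_1,u_2)=\int E\{X(s,u_1)X(s,u_2)\}\rho(s,s)\,ds,$$

$$V(f,g)=\iint C(u_1,u_2)f(u_1)g(u_2)\,du_1du_2,\qquad J(f,g)=\int f^{(m)}g^{(m)}.$$

We use the inner product $\langle f,g\rangle=V(f,g)+\lambda J(f,g)$ and its norm $\|\cdot\|$. If the integral operator $C$ annihilates no nonzero polynomial of degree less than $m$, this norm is equivalent to the Sobolev norm for each $\lambda>0$ (Yuan & Cai, 2010, Proposition 2). Assumption 3 below guarantees this.

Hence there are elements $R(s)$ and operators $\Gamma,P_\lambda\succeq0$ such that

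$$\langle R(s),f\rangle=\int X(s,u)f(u)\,du,\qquad\langle\Gamma f,g\rangle=V(f,g),\qquad \langle P_\lambda f,g\rangle=\lambda J(f,g).$$

In particular, $\Gamma+P_\lambda=I$. We write $\xi(t)=\langle R(t),\beta_0\rangle$, so that $Y=\xi+\epsilon$.

### 2.2 | Estimation

Let $K_b(v)=K(v/b)/b$. For a random function $F(t,s)$ determined by $(X,\epsilon)$, put

$$\mathbb P_nF=\frac1n\sum_{i=1}^n\iint K_b(t-s)F_i(t,s)\,dN_i(t,s).$$

The estimator $\hat\beta_{n,\lambda}$ maximizes

$$\ell_{n,\lambda}(\beta)=-\tfrac12\mathbb P_n\{Y(t)-\langle R(s),\beta\rangle\}^2-\tfrac\lambda2J(\beta,\beta).$$

With the residual $e(t,s)=\epsilon(t)+\xi(t)-\xi(s)$, define the design operator and the score by

$$G=\mathbb P_n\{R(s)\otimes R(s)\},\qquad S_{n,\lambda}=\mathbb P_n\{e(t,s)R(s)\}-P_\lambda\beta_0.$$

Expanding the square gives

$$\ell_{n,\lambda}(\beta_0+\delta)=\ell_{n,\lambda}(\beta_0)+\langle S_{n,\lambda},\delta\rangle-\tfrac12\langle(G+P_\lambda)\delta,\delta\rangle.\tag{4}$$

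## 3 | ASYMPTOTIC PROPERTIES

Constants implicit in $\lesssim$ and $\asymp$ depend only on the fixed model and on $K$.

**Assumption 1.** The measure $N$ is independent of $(X,\epsilon)$, and its total mass is at most a constant $\bar N$. Also $E\{dN(t,s)\}=\rho(t,s)\,dt\,ds$, where $\rho$ is twice continuously differentiable on $[0,\tau]^2$.

**Assumption 2.** The kernel $K$ is a symmetric density with $\int z^2K(z)\,dz<\infty$ and $\int K^2<\infty$. For all $t$, $E\{\epsilon(t)\mid X\}=0$ and $E\{\epsilon(t)^2\mid X\}\le\sigma^2$.

**Assumption 3.** The function $C$ is continuous and defines an injective operator on $L^2[0,1]$. There is a complete system $\{\varphi_\nu\}_{\nu\geq1}$ in $H^m[0,1]$ with $V(\varphi_\nu,\varphi_{\nu'})=\delta_{\nu\nu'}$ and $J(\varphi_\nu,\varphi_{\nu'})=\rho_\nu\delta_{\nu\nu'}$, where $1+\rho_\nu\asymp\nu^{2k}$ and $k>1/2$.

**Assumption 4.** We have $\sup_sE\|X(s,\cdot)\|_{L^2}^4<\infty$. There is a constant $M$ such that, for all $f\in H^m[0,1]$,

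$$\int E\langle R(s),f\rangle^4\rho(s,s)\,ds\le M\,V(f,f)^2.$$

These assumptions follow from those of Li et al. (2023) under two conventions. We read boundedness of $N$ as boundedness by a constant. We also read the error moments conditionally on $X$, since that paper leaves the relation between $\epsilon$ and $X$ implicit. Section 4 lists the remaining published assumptions, which our positive results do not use.

Put $h=\lambda^{1/(2k)}$, $w_\nu=(1+\lambda\rho_\nu)^{-1}$, and $x_\nu(s)=\langle R(s),\varphi_\nu\rangle$. The functions $w_\nu^{1/2}\varphi_\nu$ form an orthonormal basis, and $w_\nu\asymp\min\{1,(h\nu)^{-2k}\}$ for $h\le1$. Thus

$$\|f\|^2=\sum_\nu w_\nu\langle f,\varphi_\nu\rangle^2,\qquad\sum_\nu w_\nu\lesssim h^{-1}.\tag{5}$$

For a time lag $v$, write

$$E_vF=\int E\{F(s+v,s)\}\rho(s+v,s)\,ds,\qquad\mu_\nu(v)=E_v\big[\{\xi(t)-\xi(s)\}x_\nu(s)\big].$$

The integral runs over those $s$ for which both $s$ and $s+v$ lie in $[0,\tau]$. The next assumption is our addition.

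**Assumption 5.** There is a constant $c$ such that, for all $\nu$ and $v$,

$$\text{(a)}\quad E_v\{x_\nu(s)^4\}\le c,\qquad\qquad\text{(b)}\quad|\mu_\nu(v)+\mu_\nu(-v)|\le cv^2.$$

At lag zero, part (a) is already in Assumption 4. Part (b) is the usual second-order smoothness behind an $O(b^2)$ kernel bias. Li et al. (2023) impose such smoothness pointwise in $u$. This need not give uniformity in $\nu$, because $\|\varphi_\nu\|_{L^2}$ is unbounded.

Call $\rho$ *dominated* if $\rho(t,s)\le A\rho(s,s)$ for some constant $A$ and all $t,s$. By continuity, this holds whenever $\rho(s,s)>0$ on $[0,\tau]$.

**Proposition 1.** *Let Assumptions 1–4 hold. Assumption 5(a) holds if $\rho$ is dominated. Assumption 5(b) holds if the first two $t$-derivatives of $E\{\xi(t)x_\nu(s)\}$ are bounded uniformly in $(\nu,t,s)$. The latter is true, in particular, if $E\{X(t,u_1)X(s,u_2)\}=r(t,s)C(u_1,u_2)$ with $r$ twice continuously differentiable.*

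We now state the main result.

**Theorem 1.** *Let Assumptions 1–4 hold, and let $h\to0$, $b\to0$, and $nbh^2\to\infty$. With probability tending to one, $\ell_{n,\lambda}$ has a unique maximizer and*

$$\|\hat\beta_{n,\lambda}-\beta_0\|\le2\|S_{n,\lambda}\|.\tag{6}$$

*If Assumption 5 also holds, then*

$$\|\hat\beta_{n,\lambda}-\beta_0\|=O_p\{(nbh)^{-1/2}+h^k+b^2h^{-1/2}\}.$$

The estimator, norm, and rate are the published ones. Every tuning allowed by (3) is covered, because the published constants satisfy $a\ge0$ and $k>a+1/2$, which gives $(nbh^2)^{-1/2}=o(r_n)$. The intensity may vanish on part of the diagonal.

For a dominated intensity, the same argument gives a Bahadur representation and a converse. Let $B_n=E\,\mathbb P_n(eR)$ be the deterministic bias due to mismatched times, and let $\gamma_n=\|EG-\Gamma\|_{\rm op}$.

**Theorem 2.** *Let Assumptions 1–4 hold with $\rho$ dominated, and let $h\to0$, $b\to0$, and $nbh^2\to\infty$. Then $\gamma_n=O(b^{1/2})$, and*

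$$\|\hat\beta_{n,\lambda}-\beta_0-S_{n,\lambda}\|=O_p\{(nbh^2)^{-1/2}+\gamma_n\}\,\|S_{n,\lambda}\|,\tag{7}$$

$$\|\hat\beta_{n,\lambda}-\beta_0-B_n\|=o_p(1)\|B_n\|+O_p\{(nbh)^{-1/2}+h^k\}.\tag{8}$$

*Consequently, (2) holds if and only if $\|B_n\|=O(\zeta_n)$.*

For dominated intensities, Theorem 2 therefore establishes the published conclusion in every case in which it is true.

## 4 | COUNTEREXAMPLES

Beyond Assumptions 1–4 above, Li et al. (2023) require the following.

- **(P1)** The function $\rho(s,s)$ is positive on a set of positive measure. Given one point of $N$, the intensity of a second point with different coordinates is continuous.
- **(P2)** The integrals $\int K^4$, $\int zK^2$, and $\int zK^4$ are finite. The covariance of $\epsilon$ is twice continuously differentiable.
- **(P3)** The $\rho_\nu$ are nondecreasing, and $\|\varphi_\nu\|_{L^2}\lesssim\nu^a$ with $0\le a<k-1/2$.
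- **(P4)** For some $w\in(0,1)$, $\sup_sE\exp\{w\|X(s,\cdot)\|_{L^2}\}<\infty$. The sixth- and eighth-moment analogues of the inequality in Assumption 4 hold.
- **(P5)** The kernel obtained from $C$ by replacing $\rho(s,s)$ with $\partial_t^2\rho(t,s)|_{t=s}$ is bounded. Its integrals against $\varphi_\nu(u_1)\varphi_{\nu'}(u_2)$ are uniformly bounded.
- **(P6)** The function $Q=E\{X(t,u_1)X(s,u_2)\}$ is twice continuously differentiable in $(t,s)$. At $t=s$ and $u_1=u_2$, the integrals $\int(\partial_tQ)(\partial_t\rho)\,ds$ and $\int(\partial_t^2Q)\rho\,ds$ are bounded.

In both examples, $m=\tau=1$ and $K$ is the indicator of $[-1/2,1/2]$. Each subject has one visit pair $(T,S)$ with density $\rho$. The error is a standard normal variable that is constant in time. Let $\vartheta_1=1$ and $\vartheta_\nu(u)=\sqrt2\cos\{(\nu-1)\pi u\}$ for $\nu\ge2$. The variables $g_\nu,g_\nu',g_\nu''$ are standard normal, and all random ingredients are independent. We use the tuning recommended by Li et al. (2023),

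$$b=n^{-1/5},\qquad h=n^{-4/\{5(2k+1)\}}.\tag{9}$$

**Example 1** (excess bias). Take $\rho\equiv1$ and $\beta_0\equiv1$. With $Z_\nu(t)=g_\nu'\cos(\nu^2t)+g_\nu''\sin(\nu^2t)$, let

$$X(t,u)=\sum_{\nu\ge2}\nu^{-3}\big[Z_\nu(t)-g_\nu+\{Z_\nu(t)+g_\nu\}\vartheta_\nu(u)\big].$$

Here $a=3$ and $k=4$.

**Example 2** (excess variance). Let $q$ be smooth, positive on $[0,1/2)$, and zero on $[1/2,\infty)$. Take $\rho(t,s)\propto q(s)+|t-s|^3$ and $\beta_0=0$. Let $\eta$ be a fair random sign, let $P(W=\nu)\propto\nu^{-2}$, and set

$$X(t,u)=q(2t)\sum_{\nu\ge1}\nu^{-11}g_\nu\vartheta_\nu(u)+q(1-t)\,\eta\,\vartheta_W(u).$$

Here $a=11$ and $k=12$.

**Theorem 3.** *Both examples satisfy Assumptions 1–4, (P1)–(P6), and (3). Example 1 also satisfies Assumption 5(a), and Example 2 also satisfies Assumption 5(b). In each example, $\|\hat\beta_{n,\lambda}-\beta_0\|/\zeta_n\to\infty$ in probability.*

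## 5 | DISCUSSION

The published assumptions suffice to bound the estimation error by the score, as (6) shows. They do not give the score the claimed size, and Assumption 5 repairs that step. For intensities that are not dominated, we prove that this assumption is sufficient but do not claim that it is necessary.

Theorem 3 of Li et al. (2023) states a Bahadur remainder of order $(r_n+b^2)\zeta_n$. This follows from (7) when $\rho$ is dominated, Assumption 5(b) holds, and $\gamma_n=O(r_n+b^2)$. We do not claim that remainder in other cases, and we have not treated their testing results.

## SUPPORTING INFORMATION

### S1 | Proof of Theorem 1

*The variance inequality.* Let $F$ take values in a Hilbert space. Assumption 1 gives $E\,\mathbb P_nF=\int K(z)E_{bz}F\,dz$. Subjects are independent, and each contributes at most $\bar N$ terms. Applying Cauchy–Schwarz to those terms gives

$$E\|\mathbb P_nF-E\,\mathbb P_nF\|^2\le\frac{\bar N}{nb}\int K(z)^2E_{bz}\|F\|^2\,dz\lesssim\frac1{nb}\sup_vE_v\|F\|^2.\tag{10}$$

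*The design.* Fix $A\ge2$ and keep only the pairs in

$$\mathcal A=\{(t,s)\in[0,\tau]^2:\rho(t,s)\le A\rho(s,s)\}.$$

Then $G\succeq G_*:=\mathbb P_n(1_{\mathcal A}\,R\otimes R)$. By (5) and Cauchy–Schwarz, the Hilbert–Schmidt norm satisfies

$$\|R\otimes R\|_{\rm HS}^2=\Big(\sum_\nu w_\nu x_\nu^2\Big)^2\le\Big(\sum_\nu w_\nu\Big)\sum_\nu w_\nu x_\nu^4.$$

Assumption 4 gives $E_v(1_{\mathcal A}x_\nu^4)\le AM$. Hence (10) yields $E\|G_*-EG_*\|_{\rm HS}^2\lesssim(nbh^2)^{-1}$.

For the mean, put $d_v(s)=|(\rho1_{\mathcal A})(s+v,s)-\rho(s,s)|$, where $\rho1_{\mathcal A}$ is zero outside the square. Then $d_v(s)\le A\rho(s,s)$. If $s+v\in[0,\tau]$, we also have

$$d_v(s)\le|\rho(s+v,s)-\rho(s,s)|\lesssim|v|.$$

Off $\mathcal A$, the first inequality holds because $\rho(s+v,s)>2\rho(s,s)$. The remaining $s$ form a set of length at most $|v|$, so $\int d_v\lesssim|v|$. By Cauchy–Schwarz and Assumption 4,

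$$\begin{aligned}|\langle(EG_*-\Gamma)f,f\rangle|&\le\int K(z)\int E\langle R(s),f\rangle^2d_{bz}(s)\,ds\,dz\\&\le(AM)^{1/2}V(f,f)\int K(z)\Big(\int d_{bz}\Big)^{1/2}dz\lesssim b^{1/2}\|f\|^2.\end{aligned}$$

The operators are self-adjoint, so

$$\|G_*-EG_*\|_{\rm op}=O_p\{(nbh^2)^{-1/2}\},\qquad\|EG_*-\Gamma\|_{\rm op}=O(b^{1/2}).\tag{11}$$

Thus, with probability tending to one,

$$G+P_\lambda\succeq I+(G_*-\Gamma)\succeq\tfrac12I.$$

On this event, (4) has the unique maximizer $\delta=(G+P_\lambda)^{-1}S_{n,\lambda}$. This proves (6).

*The score.* Since $0\preceq P_\lambda\preceq I$, we have $\|P_\lambda\beta_0\|^2\le\lambda J(\beta_0,\beta_0)\lesssim h^{2k}$. Assumption 4 gives $\sup_tE\xi(t)^4<\infty$. Assumptions 2 and 5(a) and Cauchy–Schwarz then give

$$E_v(e^2x_\nu^2)\le E_v\big([\sigma^2+\{\xi(t)-\xi(s)\}^2]x_\nu^2\big)\lesssim(E_vx_\nu^4)^{1/2}\lesssim1.$$

So $E_v\|eR\|^2\lesssim h^{-1}$ by (5). With $B_n=E\,\mathbb P_n(eR)$, inequality (10) yields

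$$\|S_{n,\lambda}-B_n\|=O_p\{(nbh)^{-1/2}+h^k\}.\tag{12}$$

Finally, $E\{\epsilon(t)\mid X\}=0$, the symmetry of $K$, and Assumption 5(b) give

$$|\langle B_n,\varphi_\nu\rangle|=\Big|\frac12\int K(z)\{\mu_\nu(bz)+\mu_\nu(-bz)\}\,dz\Big|\lesssim b^2.$$

By (5), $\|B_n\|\lesssim b^2h^{-1/2}$. Together with (6) and (12), this proves the theorem. ∎

### S2 | Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Domination and Assumption 4 give $E_vx_\nu^4\le AM$.

For part (b), let $f_\nu(t,s)=E[\{\xi(t)-\xi(s)\}x_\nu(s)]\rho(t,s)$. This function vanishes at $t=s$ and has two uniformly bounded $t$-derivatives. If both $s\pm v$ lie in $[0,\tau]$, Taylor's formula gives $f_\nu(s+v,s)+f_\nu(s-v,s)=O(v^2)$. The other $s$ form a set of length at most $2|v|$, on which each term that is present is $O(|v|)$. Integrating in $s$ proves (b).

In the separable case, $E\{\xi(t)x_\nu(s)\}=r(t,s)V(\beta_0,\varphi_\nu)$, and $V(\beta_0,\varphi_\nu)^2\le V(\beta_0,\beta_0)$. ∎

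*Proof of Theorem 2.* Choose $A$ so large that $\mathcal A=[0,\tau]^2$. Then $G=G_*$, and the normal equation reads

$$\hat\beta_{n,\lambda}-\beta_0-S_{n,\lambda}=(\Gamma-G)(\hat\beta_{n,\lambda}-\beta_0).$$

Now (6) and (11) give (7) and $\gamma_n=O(b^{1/2})$. The proof of (12) used only part (a) of Assumption 5, which holds by Proposition 1. Combining (7) with (12) gives (8). Since $B_n$ is deterministic, the equivalence follows from (8) and the triangle inequality. ∎

### S3 | Proof of Theorem 3

*The assumptions.* In Example 1, the variables $Z_\nu(t)\pm g_\nu$ are independent $N(0,2)$ for each fixed $t$. In Example 2, the second term of $X(s,\cdot)$ vanishes wherever $\rho(s,s)>0$. So in both cases

$$C(u_1,u_2)=\sum_\nu\kappa_\nu\vartheta_\nu(u_1)\vartheta_\nu(u_2),$$

with $\kappa_1>0$ and $\kappa_\nu$ proportional to $\nu^{-2a}$ for $\nu\ge2$. The cosines are complete in $H^1[0,1]$. Hence Assumption 3 and (P3) hold with

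$$\varphi_\nu=\kappa_\nu^{-1/2}\vartheta_\nu,\qquad\rho_\nu=\pi^2(\nu-1)^2/\kappa_\nu,\qquad k=a+1.$$

Wherever $\rho(s,s)>0$, the curve $X(s,\cdot)$ has the law of a bounded scalar multiple of one fixed centered Gaussian element. Elsewhere it is bounded. This gives Assumption 4 and (P4).

Assumptions 1 and 2, (P1), and (P2) are immediate, the intensity of a second point being zero. Condition (P5) holds because $\partial_t^2\rho$ vanishes on the diagonal. In Example 2, $Q$ is smooth in $(t,s)$, with derivatives bounded uniformly in $(u_1,u_2)$. In Example 1, the $\nu$th term of $Q$ and its $(t,s)$-derivatives up to order two are uniformly $O(\nu^{-2})$. So (P6) holds in both.

Under (9), $nb=b^{-4}=h^{-(2k+1)}$. Therefore $\zeta_n=3h^k$ and $r_n=h^{1/4}(\log n)(\log\log n)^{1/2}$, and (3) holds. Example 1 has a dominated intensity, so it satisfies Assumption 5(a). Example 2 has $\mu_\nu\equiv0$, so it satisfies Assumption 5(b).

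*Example 1.* Here $\xi(t)=\sum_{\nu\ge2}\nu^{-3}\{Z_\nu(t)-g_\nu\}$, and $x_\nu(s)=\{Z_\nu(s)+g_\nu\}/\sqrt2$ for $\nu\ge2$. Hence, for $|v|\le1$,

$$\mu_\nu(v)=-2^{-1/2}\nu^{-3}(1-|v|)\{1-\cos(\nu^2v)\}.$$

Since $b=h^{9/4}$, every $\nu$ with $2\le\nu\le1/h$ satisfies $\nu^2b\le1$. For these $\nu$ we have $w_\nu\asymp1$ and

$$|\langle B_n,\varphi_\nu\rangle|=\Big|\int K(z)\mu_\nu(bz)\,dz\Big|\asymp\nu b^2.$$

By (5), $\|B_n\|\gtrsim b^2h^{-3/2}\asymp\zeta_n/h$. The claim follows from (8).

*Example 2.* Choose $A$ so that $\mathcal A$ contains all pairs with $s\le1/4$. The covariate vanishes for $1/4\le s\le1/2$, and observed pairs with $s>1/2$ lie outside $\mathcal A$ almost surely. Write $G=G_*+D$ and $S_{n,\lambda}=U_*+U$, where $D$ and $U$ collect the subjects with $S_i>1/2$. The term $U_*=\mathbb P_n(1_{\mathcal A}\epsilon R)$ has mean zero, so (10) gives $\|U_*\|=O_p\{(nbh)^{-1/2}\}$.

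The normal equation is $U=(I+D)\hat\beta_{n,\lambda}+(G_*-\Gamma)\hat\beta_{n,\lambda}-U_*$. Since $D\succeq0$, it follows from (11) that

$$\|(I+D)^{-1}U\|\le\{1+o_p(1)\}\|\hat\beta_{n,\lambda}\|+O_p(\zeta_n).\tag{13}$$

The operator $D$ is diagonal in the orthonormal basis $w_\nu^{1/2}\varphi_\nu$, with entries

$$D_\nu=\frac{w_\nu}{n\kappa_\nu}\sum_{i=1}^nK_b(T_i-S_i)\,q(1-S_i)^2\,1(W_i=\nu).$$

Put $p=(h/b)^{1/4}=h^{-21/16}$, so that $ph\to\infty$. For $p\le\nu\le2p$, we have $w_\nu/\kappa_\nu\asymp(\lambda\nu^2)^{-1}$. Also $E\{K_b(T-S)q(1-S)^2\}\asymp b^3$. Using $b^4=\lambda h$, we obtain

$$ED_\nu\asymp\frac{b^3}{\lambda\nu^4}=\frac{p^4}{\nu^4}\asymp1.$$

Each subject contributes to $D_\nu$ a nonnegative amount of order at most $(nb\lambda p^2)^{-1}=h/p^2$. Hence $\operatorname{var}(D_\nu)\lesssim h/p^2$. By Chebyshev's inequality and a union bound, all the $D_\nu$ with $p\le\nu\le2p$ lie between two positive constants with probability $1-O(h/p)$.

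Condition on the covariates and visit times. The coordinates of $U$ involve disjoint sets of subjects, and $K_b^2=K_b/b$. They are therefore independent $N\{0,D_\nu/(nb)\}$ variables. By the law of large numbers, with probability tending to one,

$$\|(I+D)^{-1}U\|^2\gtrsim\frac p{nb}\asymp ph\,\zeta_n^2.$$

Since $ph\to\infty$ and $\beta_0=0$, inequality (13) proves the claim. ∎
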